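# No Structure to Exploit: Discrete Integration by Hashing Is as Hard as Decoding, Model by Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The WISH algorithm approximates a partition function by maximizing the weight of a model under random parity constraints. It relies on solvers that exploit the structure of the model. We prove that if decoding random linear codes is hard, no structure helps. Fix any graphical model of bounded arity and interaction strength on which a uniform sample misestimates the partition function by an exponential factor. A solver that makes WISH accurate on this one model can be turned into a decoder at constant rate and constant noise. Under the learning parity with noise assumption, every polynomial-time solver therefore leaves the estimate too small by a superpolynomial factor, even on chains and even after unlimited preprocessing. Under a quantitative form of the assumption, the factor is exponential, and the result holds for all weight functions with bounded single-flip ratios, factored or not.

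## 1 Introduction

Summing a weight function over $\{0,1\}^n$ is a basic task of probabilistic inference. Ermon, Gomes, Sabharwal and Selman [1] reduced it to optimization. Their algorithm, WISH, maximizes the weight subject to $i$ random parity constraints, for $i=0,\dots,n$, and combines the optima into a constant-factor estimate of the sum. If the solver is stopped early, the estimate remains an approximate lower bound. The case for the method is that optimization, although NP-hard, is often easy on structured models. Later work reduced the number of queries [5], improved the approximation factor [6], and replaced the constraints by sparser ones [3, 4].

It is natural to ask on which models the queries can be answered efficiently. Optimization under parity constraints is NP-hard in the worst case, as noted in [1] and developed in [2] through the connection with decoding [7]. That reduction chooses both the model and the constraints, whereas in WISH the user supplies the model and the constraints are random. It leaves room for a positive theory covering, for example, trees, attractive models, or models at high temperature.

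We show that, under standard hardness assumptions on decoding, there is no such theory. Our lower bound holds for **each model separately**. It applies to every graphical model of bounded arity and interaction strength, except those so close to uniform that one random configuration already gives the log-partition function to within $o(n)$. The solver may be built for the given model with unlimited effort. It still cannot make WISH accurate unless it decodes random linear codes (Theorem 1). We then remove the requirement that the weight factorizes (Theorem 2). This yields a dichotomy: for weights with bounded single-flip ratios, an efficient solver brings WISH within a factor $e^{o(n)}$ exactly when one uniform sample is already that accurate (Theorem 3).

The proof has two steps. First, the expected contribution of a query to the estimate, as a fraction of the true sum, equals the probability that the solver recovers a sample of the model from its parities. Second, every model contains independent noise: its distribution is that of $z\oplus e$, where $z$ is some random vector and the bits of $e$ are independent with a constant bias. A solver that recovers $z\oplus e$ is a decoder for $e$. For graphical models this decomposition is exact, at every temperature. Without a factorization it can fail, and we prove an approximate version whose error is small *relative to the amount of noise extracted*.

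The first step is the familiar change of measure between planted and uniform instances, as in [13]. For identical independent spins, the second step is immediate and the resulting hardness is folklore. The closest work on dependent noise that we know is by Golowich, Moitra and Rohatgi [11]. They show that learning parity with noise stays hard under weak dependence within small independent batches of samples. Arora and Ge [12] show that other forms of dependence make it easy. Here all $n$ noise bits may be strongly correlated. Our exact decomposition is a zero-freeness statement for a lattice gas at small activity, a classical subject [14]. We prove it by an induction in the style of Dobrushin [15], and related expansions appear in work on Gibbs measures under noise [16]. The approximate decomposition adapts the idea behind the pinning lemma [17, 18] and entropy-efficient decompositions [19, 20], namely that a suitably noisy observation makes the posterior nearly a product. We additionally need the marginals of that product to stay away from 0 and 1 by a margin much larger than the error per variable.

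We apply the results to the grid Ising family used as a benchmark in [1], and give examples showing that the hypotheses are needed.

## 2 Problem Statement and Assumptions

Let $w:\{0,1\}^n\to(0,\infty)$, $W=\sum_x w(x)$ and $\mu=w/W$. Logarithms are natural, and matrix arithmetic is modulo 2. We write $x^S$ for $x$ with the bits in $S$ flipped, and $x^j$ for $x^{\{j\}}$.

A **query at level $i$** is a uniformly random pair $A\in\{0,1\}^{i\times n}$, $b\in\{0,1\}^i$. It asks for a heaviest $x$ with $Ax=b$. WISH makes $T$ independent queries at each level $i=0,\dots,n$, takes the median $M_i$ of the weights found, and returns
$$\widetilde W=M_0+\sum_{i=0}^{n-1}2^iM_{i+1}.$$

**Definition 1.** A *solver of size $s$* consists of one randomized Boolean circuit of size at most $s$ for each level. On input $(A,b)$ it outputs a solution of $Ax=b$, or a timeout symbol $\bot$ of weight zero. The circuits may depend on $w$ in any way. The *score* of a query at level $i$ is
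$$V_i=2^i\,w(\text{output})/W .$$

### 2.1 Models

We call $w$ **$L$-smooth** if $|\ln w(x^j)-\ln w(x)|\le L$ for all $x$ and $j$.

A **graphical model of arity $a$ and width $\beta$** is a function $w=\exp(\sum_\alpha\phi_\alpha)$ with two properties. Each $\phi_\alpha$ depends only on a set $\alpha$ of at most $a$ variables, and
$$\sum_{\alpha\ni j}\|\phi_\alpha\|_\infty\le\beta\qquad\text{for every variable } j .$$
Such a model is $2\beta$-smooth. Its degree may be unbounded, and $\beta$ need not be small.

The **gap** of $w$ is
$$\Gamma(w)=\ln W-\mathbb E_{x\text{ uniform}}\ln\big(2^nw(x)\big)\ \ge 0 .$$
It is the mean logarithmic error of the estimate $2^nw(x)$ from one uniform sample. If $w$ is $L$-smooth, then the uniform mean of $\ln w$ is at least $\max\ln w-Ln/2$, so $\Gamma(w)\le Ln/2$.

### 2.2 Decoding Random Linear Codes

Let $H\in\{0,1\}^{(n-k)\times n}$ be uniform. Independently, let $e\in\{0,1\}^n$ have independent bits, each equal to 1 with probability $\eta$. Define
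$$p(n,k,\eta,s)=\text{the largest probability with which a circuit of size } s \text{ computes } e \text{ from } (H,He).$$
This is the parity-check form of learning parity with noise (LPN) [8], with dimension $k$ and $n$ samples.

**Assumption 1 (LPN).** For all constants $R,\eta\in(0,1/4]$ and every polynomial $s$, we have $p(n,\lfloor Rn\rfloor,\eta,s(n))=n^{-\omega(1)}$.

**Assumption 2 (quantitative form).** For every constant $R\in(0,1/4]$ there is $c>0$ with the following property. For every constant $\eta\in(0,1/4]$ and every polynomial $s$, we have $p(n,\lfloor Rn\rfloor,\eta,s(n))\le e^{-c\eta n}$ for all large $n$.

Prange's algorithm [9] succeeds with probability about $(1-\eta)^{Rn}$. Assumption 2 says that polynomial size cannot improve this exponent by more than a factor depending on the rate. See [10] for an analysis of the known refinements at low noise.

Neither assumption concerns exponential time. This is a useful precaution, given the announced subexponential algorithms for bounded-width CNF formulas discussed in [22]. Theorems 1 and 2 are unconditional reductions, and apply at whatever circuit size decoding turns out to be hard.

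## 3 Preliminaries

For $g:\{0,1\}^n\to\mathbb R$, let $(\mathcal N_\eta g)(z)=\mathbb E\,g(z\oplus e)$, with $e$ as above. The operator $\mathcal N_\eta$ is symmetric and preserves sums. If $\nu$ is a distribution, then $\mathcal N_\eta\nu$ is the law of $z\oplus e$ for $z\sim\nu$. Hence
$$\mathbb E_{\mathcal N_\eta\nu}\,g\le\max_z(\mathcal N_\eta g)(z).\tag{1}$$

We use McDiarmid's inequality [21] in the following form. If flipping one bit changes $f$ by at most $L$, and $x$ is uniform, then for $u>0$,
$$\Pr[f(x)\ge\mathbb Ef+u]\le e^{-2u^2/(L^2n)}.\tag{2}$$

Entropy, mutual information and relative entropy are written $\mathsf H$, $\mathsf I$ and $\mathsf D$. For distributions $P,Q$ of which $Q$ has full support, and $g\ge 0$ positive on the support of $P$, Jensen's inequality gives
$$\ln\mathbb E_Q\,g\ge\mathbb E_P\ln g-\mathsf D(P\|Q).\tag{3}$$

## 4 From a Solver to a Decoder

We first explain why a solver must decode. Suppose that a query at level $i$ makes a noticeable contribution to $\widetilde W$. The solver has then found a configuration $x$ with $\mu(x)$ not much smaller than $2^{-i}$. An average bucket of the hash function has total probability $2^{-i}$, so $x$ carries a noticeable share of a bucket. Had we drawn a sample from $\mu$ and shown the solver only its parities, the solver would have had a noticeable chance of returning that very sample.

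To make this precise, define
$$g_i(x)=\Pr[\text{the solver outputs } x \text{ on input }(A,Ax)],$$
where the probability is over $A\in\{0,1\}^{i\times n}$ and the solver's coins. Algorithm 1 uses the solver to decode. It shifts the unknown noise by a fixed vector $z$, chosen so that the result looks to the solver like a configuration of the model.

> **Algorithm 1.** DECODE$(H,\ He)$, with a level $i\le n-k$ and a vector $z$ hard-wired
>
> 1. Let $A$ be the first $i$ rows of $H$.
> 2. Let $b$ be the first $i$ bits of $He$, plus $Az$.
> 3. Run the solver on $(A,b)$. If it outputs a configuration $x$, return $x\oplus z$.

The algorithm adds at most $c_0n^2$ gates to the solver, for an absolute constant $c_0$. The following proposition is proved in the Appendix.

**Proposition 1.** *For every solver of size $s$:*

*(a) $\mathbb E V_i=\mathbb E_\mu\,g_i$ at every level $i$.*

*(b) If $i\le n-k$, then $(\mathcal N_\eta g_i)(z)\le p(n,k,\eta,s+c_0n^2)$ for all $z$ and $\eta$.*

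It remains to find a shift $z$ for which $(\mathcal N_\eta g_i)(z)$ is comparable to $\mathbb E_\mu g_i$. We must also treat the levels close to $n$, where the solver can succeed by enumerating the few solutions.

**Remark 1.** A solver has to exhibit a configuration, as branch-and-bound and local search do. Some such requirement is necessary, since a circuit that may depend on $w$ could simply store $W$. Our bounds concern the queries of WISH, and they hold even when $W$ is easy to compute by other means.

**Remark 2.** Sharing work between queries does not help. From the viewpoint of one query, all the others are independent random bits. The proofs below use no independence between the answers, so they apply to one circuit of size $s$ that answers all queries together.

## 5 Analysis

### 5.1 Graphical Models

Our main theorem bounds the output of WISH by the success probability of decoding.

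**Theorem 1.** *Let $w$ be a graphical model of arity $a$ and width $\beta$, with $\Gamma(w)\ge\gamma n$ for some $\gamma>0$. Put*
$$\eta=\frac1{1+3ae^{4\beta}},\qquad R=\frac{\gamma^2}{16\beta^2},\qquad 
\xi=\max\Big\{p\big(n,\lfloor Rn\rfloor,\eta,s+c_0n^2\big)^{1/2},\ e^{-\gamma n/2},\ e^{-Rn}\Big\}.$$
*Then for every solver of size $s$, every level $i$ and every number $T$ of repetitions,*
$$\Pr[V_i\ge\xi]\le\xi\qquad\text{and}\qquad\Pr\big[\widetilde W\ge(n+1)\,\xi\,W\big]\le2(n+1)\,\xi .\tag{4}$$

We need two lemmas, both proved in the Appendix. The first extracts independent noise from the model. The second shows that the top levels contribute almost nothing, even when solved exactly.

**Lemma 1.** *If $w$ is a graphical model of arity $a$ and width $\beta$, and $\eta=1/(1+3ae^{4\beta})$, then $\mu=\mathcal N_\eta\nu$ for some probability distribution $\nu$.*

**Lemma 2.** *Let $w$ be $L$-smooth with $\Gamma(w)\ge\gamma n$, and let $R=\gamma^2/(4L^2)$. For every solver and every level $i\ge n-Rn$,*
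$$\Pr[V_i\ge e^{-\gamma n/2}]\le e^{-Rn}.$$

*Proof of Theorem 1.* Let $k=\lfloor Rn\rfloor$. If $i>n-k$, then Lemma 2 with $L=2\beta$ gives $\Pr[V_i\ge\xi]\le\xi$. If $i\le n-k$, then Proposition 1, Lemma 1 and (1) give
$$\mathbb EV_i=\mathbb E_\mu\,g_i\le\max_z(\mathcal N_\eta g_i)(z)\le p(n,k,\eta,s+c_0n^2)\le\xi^2 .\tag{5}$$
Markov's inequality again yields $\Pr[V_i\ge\xi]\le\xi$.

If $2^iM_i\ge\xi W$, then at least half of the $T$ queries at level $i$ have score at least $\xi$. The expected number of such queries is at most $\xi T$, so this event has probability at most $2\xi$. Since $\widetilde W\le\sum_{i=0}^n2^iM_i$, a union bound over the levels completes the proof. ∎

For fixed $a,\beta,\gamma$, the parameters $\eta\le1/4$ and $R\le1/16$ are constants. Under Assumption 1, every polynomial-size solver therefore gives
$$\widetilde W\le n^{-\omega(1)}\,W\qquad\text{with probability }1-n^{-\omega(1)},$$
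uniformly over all such models. Suppose further that, at this one rate and noise level, circuits of size $e^{cn}$ succeed with probability at most $e^{-cn}$. Then WISH needs solvers of exponential size to avoid an exponential error.

### 5.2 Weight Functions without a Factorization

The guarantees of [1] apply to arbitrary weight functions, so we next assume only smoothness. Lemma 1 is then false. If $w$ equals 2 on vectors of even parity and 1 on the others, the parity character has mean $1/3$ under $\mu$. Under any $\mathcal N_\eta\nu$, its mean is at most $(1-2\eta)^n$.

Simply adding noise to $\mu$ does not suffice either. It can cost a factor $e^{-\Theta(L\eta n)}$ in success probability, which may be more than the entire hardness of decoding. We need a loss of $e^{-\varepsilon\eta n}$ with $\varepsilon$ arbitrarily small.

**Theorem 2.** *For all $L,\varepsilon>0$ there are $\kappa>0$ and a finite set $\mathcal E\subset(0,1/4]$ with the following property. Let $w$ be $L$-smooth with $\Gamma(w)\ge\gamma n$ for some $\gamma>0$, and let $R=\gamma^2/(4L^2)$. Suppose that*
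$$p\big(n,\lfloor Rn\rfloor,\eta,s+c_0n^2\big)<e^{-\varepsilon\eta n}\qquad\text{for all }\eta\in\mathcal E .$$
*Then (4) holds for every solver of size $s$, with $\xi=\max\{e^{-\kappa n/2},e^{-\gamma n/2},e^{-Rn}\}$.*

*In particular, under Assumption 2 and for fixed $L$ and $\gamma$, every polynomial-size solver gives $\widetilde W\le e^{-\Omega(n)}W$ with probability $1-e^{-\Omega(n)}$.*

The following lemma, proved in the Appendix, replaces Lemma 1. It allows the noise level to depend on the model and on the solver.

**Lemma 3.** *For all $L,\varepsilon>0$ there are $\kappa>0$ and a finite set $\mathcal E\subset(0,1/4]$ such that the following holds for every $n$. If $w$ is $L$-smooth and $g:\{0,1\}^n\to[0,1]$ satisfies $\mathbb E_\mu\, g\ge e^{-\kappa n}$, then*
$$(\mathcal N_\eta g)(z)\ge e^{-\varepsilon\eta n}\qquad\text{for some }\eta\in\mathcal E\text{ and some }z .$$

*Proof of Theorem 2.* Take $\kappa$ and $\mathcal E$ from Lemma 3, and let $i\le n-\lfloor Rn\rfloor$. If $\mathbb E_\mu g_i\ge e^{-\kappa n}$, then Lemma 3 and Proposition 1(b) contradict the hypothesis. Hence $\mathbb EV_i<e^{-\kappa n}\le\xi^2$. The rest is as in the proof of Theorem 1.

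For the last statement, take $\varepsilon=c/2$ with $c$ from Assumption 2. Since $\mathcal E$ is finite, the hypothesis holds for all large $n$. ∎

### 5.3 Characterizing the Easy Models

The condition on the gap is exactly the right one.

**Theorem 3.** *Suppose Assumption 2 holds. Fix $L$, let $(w_n)$ be a sequence of $L$-smooth weight functions, and let $T\ge14$. There are polynomial-size solvers for which $\widetilde W\ge e^{-o(n)}W$ with probability at least $2/3$ if and only if $\Gamma(w_n)=o(n)$.*

When the condition holds, the solver in the proof ignores the model and returns a random solution of the linear system.

### 5.4 Approximate Optimization

Theorem 3 of [1] shows that answers within a factor $\Lambda$ of the optimum give a $16\Lambda$-approximation of $W$. Our bounds limit the value of $\Lambda$ that can be achieved, already on typical queries.

**Theorem 4.** *In the setting of Theorem 1 or Theorem 2, there is a level $i$, depending only on $w$, with the following property. With probability at least $1/2-\xi$, the optimum of a query at level $i$ is positive and is more than $1/((n+1)\xi)$ times the weight returned by the solver.*

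Theorems 3 and 4 are proved in the Appendix.

## 6 Examples

### 6.1 Ising Models

Consider $w(\sigma)=\exp\big(\sum_{j<l}J_{jl}\sigma_j\sigma_l+\sum_jh_j\sigma_j\big)$ on $\{-1,1\}^n$. It has arity 2 and width $\max_j(|h_j|+\sum_l|J_{jl}|)$. Its gap is easy to bound, as we verify in the Appendix.

**Proposition 2.** *For every matching $\mathcal M$ of the interaction graph, $\Gamma(w)\ge\sum_{\{j,l\}\in\mathcal M}\ln\cosh J_{jl}$.*

Theorem 1 thus applies to a chain with any fixed nonzero coupling, although $W$ is computable in linear time there.

It also applies to the grid family of [1], where couplings are uniform in $[0,J]$ or $[-J,J]$ and fields are uniform in $[-f,f]$. The width is at most $4J+f$. A grid has a matching with $\lfloor n/2\rfloor$ edges, so for fixed $J>0$ the gap is $\Omega(n)$ with high probability as the grid grows. In the attractive case the unconstrained optimum is a minimum cut, but this gives no help once the constraints are added.

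Ermon et al. observed that WISH loses accuracy on grids when the dominant levels are those on which the solver times out. Under Assumption 1, this must happen on large grids at every coupling strength and for every efficient solver. Our constants are small, however, and the bounds say nothing numerical about the $10\times10$ instances in [1].

### 6.2 Nearly Hard Constraints

Smoothness cannot be dropped. Let $w=1$ on a subspace of dimension $\lfloor n/2\rfloor$, and $w=e^{-n}$ elsewhere. The gap is $\Theta(n)$. Yet Gaussian elimination answers every query exactly, by looking for a solution first inside the subspace and then outside it. In particular, our theorems do not cover models with hard constraints, such as the Sudoku model of [1].

### 6.3 Other Parity Constraints

Algorithm 1 passes the matrix to the solver unchanged. The argument for (5) therefore works for any distribution of $A$, including a single fixed matrix, provided $b$ is uniform. For graphical models, it bounds $\mathbb EV_i$ by the probability of decoding *that same code* from noise $\eta$. Lemma 2 also holds for any distribution of $A$.

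Thus a family of parity constraints can make WISH efficient and accurate on even one sequence of models covered by Theorem 1 only if it contains codes of constant rate that can be efficiently decoded from constant noise with non-negligible probability. Suitable low-density codes pass this test. This supports the direction taken in [3, 4], and shows that a change of hash family is necessary.

## 7 Conclusion

We showed that the queries of WISH are as hard as decoding random linear codes on each graphical model of bounded arity and width whose gap is linear. Under a quantitative hardness assumption, the same holds for each smooth weight function with linear gap, and the anytime estimate of an efficient solver stays exponentially below the truth. The remaining smooth weight functions are those for which a single uniform sample is accurate to within $e^{o(n)}$. Two questions remain open: whether Assumption 1 alone gives a superpolynomial error for all smooth weights with linear gap, and which models with hard constraints admit efficient solvers.

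## A Appendix: Proofs

**Proof of Proposition 1.** (a) The solver can output $x$ only if $b=Ax$. The vector $b$ is uniform and independent of $A$ and of the coins, so
$$\Pr[\text{output}=x]=2^{-i}g_i(x).$$
Multiply by $2^i\mu(x)$ and sum over $x$.

(b) In Algorithm 1, the matrix $A$ is uniform and independent of $e$, and $b=A(z\oplus e)$. The algorithm returns $e$ when the solver outputs $z\oplus e$. This has probability $\mathbb E\,g_i(z\oplus e)=(\mathcal N_\eta g_i)(z)$. Fixing the best value of the coins gives a deterministic circuit that does at least as well. ∎

**Proof of Lemma 1.** Let $K=e^{4\beta}$ and $\lambda=\eta/(1-\eta)=1/(3aK)$. For $B\subseteq\{1,\dots,n\}$, define
$$F_B(x)=\sum_{S\subseteq B}(-\lambda)^{|S|}\,w(x^S).$$
We prove the following claim by induction on $|B|$, simultaneously for all models of arity $a$ and width $\beta$:
$$F_B(x)>0\quad\text{and}\quad F_B(x^j)\le K\,F_B(x)\qquad\text{for all }x\text{ and }j.\tag{6}$$

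For $B=\emptyset$ we have $F_B=w$, and (6) follows from $2\beta$-smoothness. Now assume (6) for all proper subsets of $B$.

*Positivity.* For $l\in B$,
$$F_B(x)=F_{B\setminus l}(x)-\lambda F_{B\setminus l}(x^l)\ge(1-\lambda K)\,F_{B\setminus l}(x)>0.$$
Iterating this bound gives, for every $U\subseteq B$,
$$F_B(x)\ge(1-\lambda K)^{|U|}\,F_{B\setminus U}(x).\tag{7}$$
Applying (6) repeatedly to $B\setminus U$ gives, for $S\subseteq U$,
$$0<F_{B\setminus U}(x^S)\le K^{|S|}\,F_{B\setminus U}(x).\tag{8}$$
When $U=\emptyset$, this only asserts the positivity just proved.

*The ratio bound.* Fix $j$ and put $\psi_\alpha(x)=\phi_\alpha(x^j)-\phi_\alpha(x)$, which vanishes unless $j\in\alpha$. For $u\in[0,1]$, let $w_u$ be the model with potentials $\phi_\alpha+u\psi_\alpha$. These are convex combinations of $\phi_\alpha(x)$ and $\phi_\alpha(x^j)$, so $w_u$ has arity $a$ and width $\beta$. Its functions $F^u$ therefore satisfy (7) and (8). Moreover, $F^0_B(x)=F_B(x)$ and $F^1_B(x)=F_B(x^j)$.

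Write $U_\alpha=\alpha\cap B$. Since $\psi_\alpha$ depends only on the variables in $\alpha$, differentiating and grouping the terms gives
$$\frac{d}{du}F^u_B(x)=\sum_{\alpha\ni j}\ \sum_{S\subseteq U_\alpha}(-\lambda)^{|S|}\,\psi_\alpha(x^S)\,F^u_{B\setminus U_\alpha}(x^S).$$
By (8) and then (7),
$$\Big|\frac{d}{du}F^u_B(x)\Big|\le\sum_{\alpha\ni j}2\|\phi_\alpha\|_\infty\Big(\frac{1+\lambda K}{1-\lambda K}\Big)^{a}F^u_B(x).$$
By convexity of $\operatorname{artanh}$ on $[0,1)$,
$$\Big(\frac{1+\lambda K}{1-\lambda K}\Big)^{a}=e^{2a\operatorname{artanh}(1/(3a))}\le e^{2\operatorname{artanh}(1/3)}=2 .$$
Hence $|\frac{d}{du}\ln F^u_B(x)|\le4\beta$. Integrating over $[0,1]$ proves (6).

*Conclusion.* Let $\tau_j$ be the operator that flips the $j$-th argument, and let $F=F_{\{1,\dots,n\}}$. Then
$$F=\prod_j(1-\lambda\tau_j)\,w\qquad\text{and}\qquad\mathcal N_\eta=(1-\eta)^n\prod_j(1+\lambda\tau_j).$$
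The $\tau_j$ commute and square to the identity, so $\mathcal N_\eta F=(1-\eta)^n(1-\lambda^2)^n\,w$. By (6), $\nu=F/\sum_xF(x)$ is a probability distribution. Thus $\mathcal N_\eta\nu$ is a probability distribution proportional to $w$, and so it equals $\mu$. ∎

**Proof of Lemma 2.** Let $f(x)=\ln(2^n\mu(x))$. Its uniform mean is $-\Gamma(w)\le-\gamma n$. By (2), the set $G=\{x:f(x)\ge-\gamma n/2\}$ satisfies
$$|G|\le2^ne^{-\gamma^2n/(2L^2)}=2^ne^{-2Rn}.$$
If $V_i\ge e^{-\gamma n/2}$, then the output $x$ satisfies $2^n\mu(x)\ge 2^i\mu(x)\ge e^{-\gamma n/2}$, so it lies in $G$. Each fixed configuration satisfies $Ax=b$ with probability $2^{-i}$. The event therefore has probability at most
$$2^{-i}|G|\le2^{Rn}e^{-2Rn}\le e^{-Rn}.\qquad∎$$

**Proof of Lemma 3.** Put $\varepsilon_1=\min\{\varepsilon,1\}/6$ and $L_1=L+1$. Choose $\theta\in(0,1/8]$ so small that
$$\tfrac34\ln\tfrac{3}{8\theta}\ge 2L_1/\varepsilon_1 .$$
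Define
$$t_0=\theta\,e^{-L_1/(\varepsilon_1\theta)},\qquad\kappa=\varepsilon_1\theta t_0,$$
and let $\mathcal E$ be the set of powers of two in $[\theta t_0/2,\,1/4]$.

Let $X$ have law $\rho=\mu g/\mathbb E_\mu g$. We have
$$\mathsf D(\rho\|\mu)=\mathbb E\ln g(X)-\ln\mathbb E_\mu g .$$
Since $g\le1$, $\mathbb E_\mu g\ge e^{-\kappa n}$ and relative entropy is nonnegative,
$$\mathsf D(\rho\|\mu)\le\kappa n\qquad\text{and}\qquad\mathbb E\ln g(X)\ge-\kappa n.\tag{9}$$

For $t\in[t_0,\theta]$, let $Y=X\oplus e$, where $e$ is independent of $X$ and has independent bits equal to 1 with probability $t$. Put
$$\Phi(t)=\mathsf I(e;Y)=\mathsf H(Y)-\mathsf H(X),\qquad I_j=\mathsf I(e_j;Y).$$
The law of $Y$ has full support, so these quantities are smooth in $t$.

*Step 1: noise adds little entropy.* By Gibbs' inequality and smoothness,
$$\mathsf H(Y)\le-\mathbb E\ln\mu(Y)\le-\mathbb E\ln\mu(X)+Ltn=\mathsf H(X)+\mathsf D(\rho\|\mu)+Ltn .$$
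Using (9) and $\kappa\le t_0\le t$, we obtain
$$0\le\Phi(t)\le L_1tn.\tag{10}$$

*Step 2: at some noise level, the posterior is nearly a product.* Given $Y$, the bits $X_j$ and $e_j$ determine each other. Since the $e_j$ are independent,
$$C(t):=\sum_j\mathsf H(X_j\mid Y)-\mathsf H(X\mid Y)=\Phi(t)-\sum_jI_j .$$
Subadditivity of entropy gives $C(t)\ge0$, and hence
$$\sum_jI_j\le L_1tn.\tag{11}$$

Let $\Psi(t_1,\dots,t_n)$ be the entropy of $Y$ when bit $j$ is flipped with probability $t_j$. The law of $Y$ is affine in each $t_j$, so $\Psi$ is concave in each $t_j$. Conditioning on either value of $e_j$ gives the same entropy as setting $t_j=0$. Therefore
$$I_j=\Psi(t,\dots,t)-\Psi(t,\dots,t)\big|_{t_j=0}\ \ge\ t\,\partial_j\Psi(t,\dots,t).$$
Summing over $j$ gives $\sum_jI_j\ge t\,\Phi'(t)$, and so
$$\frac{C(t)}{t^2}\le\frac{\Phi(t)-t\,\Phi'(t)}{t^2}=-\frac{d}{dt}\,\frac{\Phi(t)}{t}.$$
By (10),
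$$\int_{t_0}^{\theta}\frac{C(t)}{t}\,\frac{dt}{t}\le L_1n,\qquad\text{while}\qquad\int_{t_0}^{\theta}\frac{dt}{t}=\frac{L_1}{\varepsilon_1\theta}.$$
Some $t\in[t_0,\theta]$ therefore has $C(t)/t\le\varepsilon_1\theta n$. Fix this $t$ and put $\bar\eta=\theta t$, so that
$$C(t)\le\varepsilon_1\bar\eta n.\tag{12}$$

*Step 3: few posterior marginals are close to 0 or 1.* Let $Y_{-j}$ be $Y$ without its $j$-th bit, and let
$$m_j=\min_{v\in\{0,1\}}\Pr[X_j=v\mid Y_{-j}].$$
Call $j$ *frozen* if $m_j<\theta$. Writing $h$ for the binary entropy,
$$I_j=\mathsf H(Y_j\mid Y_{-j})-\mathsf H(X_j\mid Y_{-j})=\mathbb E\big[h\big(m_j+t(1-2m_j)\big)-h(m_j)\big].$$
The expression in brackets is always nonnegative. If $j$ is frozen, both arguments of $h$ lie in $[0,2\theta]$ and differ by at least $3t/4$. On $(0,2\theta]$ we have $h'\ge\ln\frac{1-2\theta}{2\theta}\ge\ln\frac3{8\theta}$. By the choice of $\theta$, the expression is then at least $2L_1t/\varepsilon_1$. Comparing with (11),
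$$\mathbb E[\text{number of frozen coordinates}]\le\varepsilon_1n/2.\tag{13}$$

If $j$ is not frozen, Bayes' rule gives, for both values $v$,
$$\Pr[X_j=v\mid Y]\ge\Pr[X_j=v\mid Y_{-j}]\cdot t\ge\theta t=\bar\eta .$$

*Step 4: passing to a product distribution.* Let $\rho_y$ be the law of $X$ given $Y=y$. Let $q_y$ be the product distribution whose marginals are those of $\rho_y$, clipped to $[\bar\eta,1-\bar\eta]$. By Step 3, only frozen coordinates are clipped.

The relative entropy between a marginal and its clipped version is at most $\ln\frac1{1-\bar\eta}\le2\bar\eta$. The quantity $\mathbb E\,\mathsf D(\rho_Y\|q_Y)$ equals $C(t)$ plus the expected sum of these marginal relative entropies. By (12) and (13),
$$\mathbb E\,\mathsf D(\rho_Y\|q_Y)\le\varepsilon_1\bar\eta n+2\bar\eta\cdot\varepsilon_1n/2=2\varepsilon_1\bar\eta n .$$
Apply (3) with $P=\rho_y$ and $Q=q_y$, and average over $Y$. By (9) and $\kappa\le\varepsilon_1\bar\eta$, some $y$ satisfies
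$$\ln\mathbb E_{q_y}\,g\ge-\kappa n-2\varepsilon_1\bar\eta n\ge-3\varepsilon_1\bar\eta n .$$

Let $\eta$ be the power of two in $(\bar\eta/2,\bar\eta]$, which belongs to $\mathcal E$. Every marginal $q$ of $q_y$ lies in $[\eta,1-\eta]$. Hence $q_y=\mathcal N_\eta\nu$, where $\nu$ is the product distribution with marginals $(q-\eta)/(1-2\eta)$. By (1),
$$\max_z(\mathcal N_\eta g)(z)\ge e^{-3\varepsilon_1\bar\eta n}\ge e^{-6\varepsilon_1\eta n}\ge e^{-\varepsilon\eta n}.\qquad∎$$

**Proof of Theorem 3.** If $\Gamma(w_n)$ is not $o(n)$, then $\Gamma(w_n)\ge\gamma n$ for some $\gamma>0$ and infinitely many $n$. Theorem 2 rules out the stated accuracy for all sufficiently large such $n$.

Conversely, suppose that $\Gamma(w_n)=o(n)$, and let $n\ge3$. Consider the solver that uses Gaussian elimination to return a uniformly random solution whenever one exists. At level $n-2$, the matrix $A$ has full row rank with probability more than $3/4$. Given such a matrix, the output $x$ is uniform on $\{0,1\}^n$.

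By (2) applied to $-\ln w$, a uniform $x$ satisfies
$$2^nw(x)\ge We^{-\Gamma(w)-2L\sqrt n}$$
except with probability $e^{-8}$. Each query at level $n-2$ thus meets this bound with probability more than $0.7$. By Hoeffding's inequality, the median meets it with probability at least $1-e^{-0.08T}\ge2/3$. In that case
$$\widetilde W\ge2^{n-3}M_{n-2}\ge\tfrac18\,We^{-\Gamma(w)-2L\sqrt n}=e^{-o(n)}W.\qquad∎$$

**Proof of Theorem 4.** Sort the configurations by decreasing weight, and let $\omega_i$ be the weight in position $2^i$. Every configuration with position in $[2^i,2^{i+1})$ has weight at most $\omega_i$, so $W\le\sum_{i=0}^n2^i\omega_i$. Choose $i$ with $2^i\omega_i\ge W/(n+1)$.

Let $Z$ count the solutions of $Ax=b$ among the $2^i$ heaviest configurations. The events $Ax=b$ are pairwise independent and each has probability $2^{-i}$. Hence $\mathbb EZ=1$ and $\mathbb EZ^2\le2$, and the Cauchy–Schwarz inequality gives $\Pr[Z>0]\ge1/2$.

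When $Z>0$, the optimum is at least $W/((n+1)2^i)$. By (4), the solver's weight is less than $\xi W/2^i$ with probability at least $1-\xi$. Both events hold with probability at least $1/2-\xi$. ∎

**Proof of Proposition 2.** The uniform mean of $\ln w$ is zero, so $\Gamma(w)=\ln\mathbb E\,w(\sigma)$ for uniform $\sigma$. Condition on the products $\sigma_j\sigma_l$ for $\{j,l\}\in\mathcal M$. The conditional law is invariant under negating a matched pair or an unmatched spin. Every term of $\ln w$ other than the couplings in $\mathcal M$ changes sign under one of these operations, so it has conditional mean zero. Jensen's inequality gives
$$\mathbb E\,w(\sigma)\ge\mathbb E\exp\Big(\sum_{\{j,l\}\in\mathcal M}J_{jl}\sigma_j\sigma_l\Big)=\prod_{\{j,l\}\in\mathcal M}\cosh J_{jl}.\qquad∎$$
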